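# Differentially Private Federated Learning without Noise Addition on Every Dataset: What Does It Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Psounis and Avestimehr proved that Federated Learning (FL) with Secure Aggregation (SA) and Gaussian gradient sampling is differentially private without added noise, provided that the gradient covariance has a large minimum eigenvalue. This condition cannot hold on all datasets, and we remove it. We give a deterministic rule that shrinks the sampling weights of a few records. With this rule, and the fixed-point rounding that SA requires anyway, training is $(\epsilon,\delta)$-differentially private on every dataset, and no noise is added. The number of altered records is linear in the rank of the gradients and at most logarithmic in the dataset size. For sufficiently fine rounding, we prove that this number is optimal up to a constant factor among all such rules. We also sharpen the original bound under its own hypotheses, and show that exponentially small added noise suffices for Rényi differential privacy.

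## 1 Introduction

In federated learning (FL), users train a shared model by sending updates, rather than data, to a server [1]. Secure aggregation (SA) lets the server see only the sum of the updates [2]. This sum is random because users sample their gradients, and its randomness limits the average information leakage [3].

Zhang, Psounis and Avestimehr [4] asked whether sampling alone also gives differential privacy (DP). Their main theorem says that it does when the sampling weights are Gaussian and the gradient covariance is non-singular, with a bound governed by its minimum eigenvalue. This is a condition on the private data, so the guarantee covers only some datasets. For the others they add noise at the scale of the clipping norm.

We study three questions.

1. *Can sampling give DP on every dataset, with no added noise?*
2. *If so, how many records must have their sampling weights changed?*
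3. *If noise is allowed, how small can it be?*

**Contributions.** Our main result (Theorem 4) answers the first question positively. We introduce *leverage clipping*, a deterministic rescaling of the Gaussian sampling weights. Together with rounding to the nearest multiple of $h$, it makes $T$ rounds of training $(\epsilon,\delta)$-DP for every loss and every dataset.

For the second question, consider $n$ gradients of rank $r$ and norm at most $C$, with sampling ratio $q$, and put $\Gamma=\ln(2/\delta)$. For $\epsilon\le1$, $\delta\le\epsilon^2/64$ and $C/h$ at least polynomially large, the optimal worst-case number of altered records per round is
$$
\Theta\!\left(\min\left\{n,\ r\left[\frac{(\Gamma+\sqrt{T\Gamma})\ln(C/h)}{\epsilon}+\frac{qT\Gamma}{\epsilon^2}\right]\right\}\right).\tag{1}
$$
Leverage clipping attains it (Theorem 1 and Corollary 1).

For the third question, any positive noise level $\sigma$ gives Rényi DP on every dataset, at a cost logarithmic in $1/\sigma$ (Theorem 3). Finally, for the unmodified protocol of [4], we reduce the covariance term of its bound from first to second order (Theorem 2).

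## 2 Preliminaries

We write $\preceq$ for the positive semidefinite order, $|A|$ for the determinant, $A^+$ for the pseudoinverse, and $\|x\|_{A}^2=x^\top Ax$.

### 2.1 Federated learning

There are $N$ users with $D$ records each. In each round, record $j$ yields a clipped gradient $g_j\in\mathbb R^K$ at the current model, with $\|g_j\|\le C$. Under Gaussian sampling [4, 5] with batch parameter $0<B\le D$, its weight is $1/D+\xi_j/\sqrt{BD}$. The $\xi_j$ are independent standard normal variables, drawn afresh in each round.

We multiply all updates by the public constant $\sqrt{BD}$ and put $q=B/D$. The aggregate is then
$$
\sum_j(\sqrt q+\xi_j)g_j\sim\mathcal N\Big(\sqrt q\sum_jg_j,\ S\Big),\qquad S=\sum_jg_jg_j^\top.\tag{2}
$$

### 2.2 Secure aggregation guarantees

SA reveals the sum of its inputs and nothing else. Its inputs are fixed-point numbers. We write $[y]_h$ for $y$ with each coordinate rounded to the nearest multiple of $h$, and $[y]_0=y$. We ignore modular wrap-around, which is post-processing. As in [4], local computations are exact.

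### 2.3 Differential privacy

Datasets $X,X'$ are *adjacent* if they differ in one record.

**Definition 1 ([6, 7]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for all adjacent $X,X'$ and all events $E$. It is $(\alpha,\epsilon)$-RDP if the Rényi divergence $D_\alpha(\mathcal M(X)\|\mathcal M(X'))$ is at most $\epsilon$ for all adjacent $X,X'$.

**Lemma 1 (Known facts).**

(a) [7] Post-processing does not increase Rényi divergence, and RDP bounds of the same order add under adaptive composition. For $\alpha>1$, $(\alpha,\epsilon)$-RDP implies $(\epsilon+\frac{\ln(1/\delta)}{\alpha-1},\delta)$-DP.

(b) [8] Let $\beta=\alpha-1>0$. If $\Sigma_1$, $\Sigma_2$ and $\Sigma_\alpha=\alpha\Sigma_2-\beta\Sigma_1$ are positive definite, then
$$
D_\alpha\big(\mathcal N(\mu_1,\Sigma_1)\|\mathcal N(\mu_2,\Sigma_2)\big)=\frac\alpha2\|\mu_1-\mu_2\|^2_{\Sigma_\alpha^{-1}}+\frac1{2\beta}\ln\frac{|\Sigma_2|^\alpha}{|\Sigma_1|^\beta|\Sigma_\alpha|}.
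$$

### 2.4 Threat model for FL with SA

**Server.** The server is honest but curious, and sees the aggregate of every round.

**Users.** Users are honest, as in [4]. They are partitioned into *groups* of $n$ records each, and each group submits one update to SA. In the ordinary protocol each user is its own group, so $n=D$ and no further communication is needed. Larger groups, up to $n=ND$, are optional (Section 6).

**Privacy goal.** The server's view of all $T$ rounds must be DP with respect to every record, with no restriction on the datasets.

## 3 Problem Statement

### 3.1 Motivation

Let $\Lambda$ be the sum over users of the lower bounds on their minimum covariance eigenvalues, as in [4]. Then $S\succeq D\Lambda I$. With $\rho=C^2/(D\Lambda)$, Theorem 2 of [4] bounds the Rényi divergence of (2) by
$$
\frac{\alpha}{1-\alpha\rho}\Big(2q\rho+\frac{\rho}{\alpha-1}\Big),\qquad 1<\alpha<1/\rho.\tag{3}
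$$
We seek a guarantee that survives when $\Lambda=0$.

### 3.2 Negative result for unmodified sampling

Suppose every gradient is $Ce_1$, and replace one of them by $Ce_2$. The second coordinate of the aggregate changes from zero to $\mathcal N(\sqrt qC,C^2)$, and fine rounding does not hide this. So no better analysis of (2) can cover all datasets.

### 3.3 What we need for a guarantee on every dataset

A record that the others do not hide must receive a smaller weight. Shrinking it can expose further records, and the choice of weights can itself leak. We therefore need a rule that alters few records and is stable on every pair of adjacent datasets.

## 4 Theoretical Results

### 4.1 Basic assumption for the sampling weights

**Assumption 1 (Reweighted Gaussian sampling).** A *rule* is a fixed deterministic map from a group's gradients $(g_1,\dots,g_n)$ to factors $m_j,s_j\in[0,1]$. In each round the group computes
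$$
y=\sum_{j=1}^n(\sqrt q\,m_j+s_j\xi_j)\,g_j\tag{4}
$$
and submits $[y]_h$. Record $j$ is *altered* if $(m_j,s_j)\ne(1,1)$.

**Remark 1: No noise is added.** The sampling variables are the only randomness in (4). The covariance of $y$ is at most that of the unaltered update, in every direction. If $M$ records are altered, then $y/(n\sqrt q)$ estimates the group's mean gradient with bias at most $CM/n$.

### 4.2 Necessary condition for DP guarantee

In this subsection $0<\epsilon\le1$, $0<\delta<\epsilon/8$, and $t=\sqrt{\frac12\ln\frac{\epsilon}{8\delta}}$.

**Lemma 2 (Threshold tests).** Let $R$ be either standard normal, with mode $x_0=0$, or $\chi_d$-distributed with $d\ge1$, with mode $x_0=\sqrt{d-1}$. Suppose an $(\epsilon,\delta)$-DP statistic $Z$ is within $b/2$ of $a+vR$ on one dataset, and within $b/2$ of $a'+v'R$ on an adjacent one, where $v,v'\ge0$. Then
$$
a-a'+(x_0+t)(v-v')\le b+2\epsilon v'/t .
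$$

*Proof.* The density $\phi$ of $R$ satisfies $(\ln\phi)'(x_0)=0$. Also, $-(\ln\phi)''$ is at least $1$ on the support and at most $2$ to the right of $x_0$.

The lower bound gives $\phi(x)\le\phi(x_0)e^{-(x-x_0)^2/2}$, so $\phi(x_0)\ge1/\sqrt{2\pi}$. The upper bound, with $(t+w)^2\le2t^2+2w^2$, then gives
$$
p:=\Pr[R\ge x_0+t]\ge\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(t+w)^2}dw\ge\frac14e^{-2t^2}=\frac{2\delta}\epsilon .
$$
Since $-(\ln\phi)'\ge t$ beyond $x_0+t$, we also have $\Pr[R\ge x_0+t+2\epsilon/t]\le e^{-2\epsilon}p$.

The event $Z\ge a+(x_0+t)v-b/2$ has probability at least $p$ on the first dataset. By DP, its probability on the second is at least $e^{-\epsilon}(1-\epsilon/2)p>e^{-2\epsilon}p$. If the claim failed, this event would force $R>x_0+t+2\epsilon/t$ on the second dataset, a contradiction. ∎

**Theorem 1 (Records that must be altered).** Let $\omega=ht\sqrt T/(2\epsilon)$ and assume $\omega\le C$. Put
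$$
k^*=\max\left\{\frac{t\big(t+\sqrt{(T-2)_+}\big)}{2\epsilon}\ln\Big(1+\frac C\omega\Big),\ \frac{qTt^2}{64\epsilon^2}\right\},
$$
with $k^*=\infty$ if $h=0$. Suppose a rule makes $T$ rounds $(\epsilon,\delta)$-DP for the linear loss, whose gradients are the records themselves. Then for all positive integers $r\le K$ and $k<k^*$ with $rk\le n$, the rule alters more than $rk/2$ records on some group dataset of rank $r$.

*Proof.* Give the group $k$ copies of each of $Ce_1,\dots,Ce_r$, and make all other records of all groups zero. Suppose at most $rk/2$ records are altered. Then for some $l$, at least half of the copies of $Ce_l$ are unaltered.

For $0\le i\le k$, let $X_i$ be the dataset that keeps the first $i$ copies of $Ce_l$ and replaces the other copies by zero. Under $X_i$, coordinate $l$ of $y$ is i.i.d. $\mathcal N(\mu_i,v_i^2)$ across rounds, where
$$
\mu_0=v_0=0,\qquad \mu_k\ge\sqrt q\,kC/2,\qquad v_k\ge C,\qquad v_i\le\sqrt k\,C .
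$$
The server sees each of these $T$ values to within $h/2$.

Let $(\mu,v)$ and $(\mu',v')$ belong to consecutive datasets, in either order. Apply Lemma 2 to the average of the observations and to its negative, with $b=h$. This gives
$$
|\mu-\mu'|+\frac t{\sqrt T}(v-v')\le\frac{2\epsilon}{t\sqrt T}(v'+\omega).\tag{5}
$$
Choosing the order with $v\ge v'$, we get $|\mu_i-\mu_{i-1}|\le4\epsilon\sqrt kC/(t\sqrt T)$. Summing over $i$ and comparing with the lower bound on $\mu_k$ yields $k\ge qTt^2/(64\epsilon^2)$.

For $T\ge2$, the Euclidean norm of the centered observations is within $h\sqrt T/2$ of $v$ times a $\chi_{T-1}$ variable. With $x_0=\sqrt{(T-2)_+}$, Lemma 2 gives
$$
v+\omega\le(1+\kappa)(v'+\omega),\qquad\kappa=\frac{2\epsilon}{t(t+x_0)}.
$$
For $T=1$ the same inequality follows from (5). Iterating, $C+\omega\le e^{k\kappa}\omega$. This is impossible if $h=0$, and otherwise gives $k\ge\kappa^{-1}\ln(1+C/\omega)$. Hence $k\ge k^*$, a contradiction. ∎

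In particular, finite precision is essential. Without rounding, every private rule alters more than half of the records on some dataset of rank one.

### 4.3 Gaussian sampling noise with bounded leverage

All our upper bounds compare two adjacent datasets through a third, in which the differing gradient is zero.

**Lemma 3 (Gaussian comparison).** Let $\alpha>1$ and $0\le\rho<1/\alpha$. Suppose that for $i=1,2$,
$$
0\prec\Sigma_0\preceq\Sigma_i,\qquad|\Sigma_0|\ge(1-\rho)|\Sigma_i|,\qquad\|\mu_i-\mu_0\|^2_{\Sigma_i^{-1}}\le\nu .
$$
Then
$$
D_\alpha\big(\mathcal N(\mu_1,\Sigma_1)\|\mathcal N(\mu_2,\Sigma_2)\big)\le\frac{\alpha}{1-\alpha\rho}\Big(2\nu+\frac{\rho^2}2\Big).
$$

*Proof.* The eigenvalues of $\Sigma_i^{-1}\Sigma_0$ lie in $(0,1]$ and have product at least $1-\rho$. So $\Sigma_0\succeq(1-\rho)\Sigma_i$, and
$$
\Sigma_\alpha\succeq\Big(\alpha-\frac\beta{1-\rho}\Big)\Sigma_0=\frac{1-\alpha\rho}{1-\rho}\Sigma_0\succeq(1-\alpha\rho)\Sigma_i\qquad(i=1,2).
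$$
By the triangle inequality through $\mu_0$, the first term in Lemma 1(b) is at most $2\alpha\nu/(1-\alpha\rho)$.

Let $e^{z_k}$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. The second term equals $\frac1{2\beta}\sum_kF(z_k)$, where $F(z)=\alpha z-\ln(\alpha e^z-\beta)$.

By the Courant–Fischer theorem, the sorted eigenvalues of $\Sigma_1^{-1}\Sigma_2$ lie between those of $\Sigma_1^{-1}\Sigma_0$ and those of $\Sigma_0^{-1}\Sigma_2$. Hence the positive $z_k$ sum to at most $z^*=-\ln(1-\rho)$, and the negative ones sum to at least $-z^*$.

The function $F$ is convex with $F(0)=F'(0)=0$. On each half-line it is therefore superadditive and increasing in $|z|$. Thus
$$
\sum_kF(z_k)\le F(z^*)+F(-z^*)=\ln\Big(1+\frac{\alpha\beta\rho^2}{(1+\beta\rho)(1-\alpha\rho)}\Big)\le\frac{\alpha\beta\rho^2}{1-\alpha\rho}.\qquad∎
$$

**Theorem 2 (Unmodified Gaussian sampling).** Let two adjacent datasets have matrices $S,S'$ and differing gradients $g,g'$. Suppose the leverages $g^\top S^+g$ and $g'^\top S'^+g'$ are at most $\rho$. Then for $1<\alpha<1/\rho$, the Rényi divergence between their aggregates (2) is at most
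$$
\frac{\alpha}{1-\alpha\rho}\Big(2q\rho+\frac{\rho^2}2\Big).\tag{6}
$$

*Proof.* A gradient of leverage below one lies in the span of the others. So $S$, $S'$ and $S_0=S-gg^\top=S'-g'g'^\top$ have the same range, which contains both aggregates. Restricted to this range, $|S_0|/|S|=1-g^\top S^{-1}g\ge1-\rho$, and likewise for $S'$. Apply Lemma 3 with $\Sigma_0=S_0$ and $\nu=q\rho$, taking $\mu_0$ to be the mean contributed by the common records. ∎

The hypotheses behind (3) imply those of Theorem 2 with the same $\rho$. The second term of (6) is that of (3) multiplied by $(\alpha-1)\rho/2<1/2$.

Both constants in (6) are sharp as $\alpha\rho\to0$. To see this, let both leverages equal $\rho$. If $g'=-g$, the divergence is $2\alpha q\rho$. If $g^\top S_0^+g'=0$, the determinant term is exactly $(F(z^*)+F(-z^*))/(2\beta)\sim\alpha\rho^2/2$.

## 5 Leverage clipping algorithm

### 5.1 Algorithm design

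The public parameters are a threshold $\tau>0$ and a scale $0<\sigma\le C$. Put
$$
L=\max\{2,\ \ln(1+nC^2/\sigma^2)\},\qquad\gamma=1-1/L,\qquad u_j=g_j/\sigma .
$$

**Score the records.** For a matrix $A$ with $I\preceq A\preceq e^LI$, let $\ell_j(A)=u_j^\top A^{-\gamma}u_j$ and
$$
c_j=\min\{1,\ell_j/\tau\},\qquad m_j=\min\{1,2(1-c_j)\},\qquad s_j^2=\min\{1,\tau/\ell_j\},
$$
with $s_j=1$ if $\ell_j=0$. Record $j$ is altered exactly when $\ell_j>\tau/2$. If $m_j>0$ then $\ell_j<\tau$ and $s_j=1$, so $m_j\le s_j$ always. The choice of $\gamma$ ensures
$$
A^{-1}\preceq A^{-\gamma}\preceq eA^{-1}.\tag{7}
$$

**Iterate.** Define
$$
\Psi(A)=I+\sum_js_j(A)^2u_ju_j^\top ,
$$
and compute $\hat A=\Psi^J(I)$ with $J=\lceil2L^2\rceil$.

**Sample and round.** Submit $[y]_h$, where $y$ is (4) with the factors $m_j(\hat A)$ and $s_j(\hat A)$.

**Remark 2: Why $\gamma<1$.** With $\gamma=1$, a fixed point of $\Psi$ caps the ordinary ridge leverage scores, much as in [13]. That reweighting is unstable. Let $K=1$, let $1/\tau$ be an integer, and let $u$ be large. With $1/\tau-1$ copies of $u$ the fixed point is at most $1/\tau$. One more copy moves it to $1+u^2/\tau$. Lowering the exponent by $1/L$ removes such jumps, while by (7) it changes each score by a factor of at most $e$.

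### 5.2 Fixed point and stability

Let $S_G=\sum_{j=1}^ng_jg_j^\top$. Define the group's effective dimension by $d_\sigma=\operatorname{tr}\big(S_G(S_G+\sigma^2I)^{-1}\big)$, which is at most the rank of its gradients.

**Lemma 4 (Few records are altered).** The map $\Psi$ has a unique fixed point $A_*$ with $I\preceq A_*\preceq e^LI$. It satisfies $\hat A\preceq A_*\preceq e^\zeta\hat A$, where $\zeta=Le^{-2L}$. The factors computed from either $A_*$ or $\hat A$ alter at most $6d_\sigma/\tau$ records. They alter none if $g_j^\top S_G^+g_j\le\tau/6$ for all $j$.

*Proof.* We have $I\preceq\Psi(A)\preceq I+S_G/\sigma^2\preceq e^LI$. Suppose $A\preceq cA'$ with $c\ge1$. By the Löwner–Heinz inequality, $x\mapsto x^\gamma$ preserves the order $\preceq$, and inversion reverses it. So $\ell_j(A)\ge c^{-\gamma}\ell_j(A')$, and therefore
$$
A\preceq cA'\ \Longrightarrow\ \Psi(A)\preceq c^\gamma\Psi(A').\tag{8}
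$$
Taking $c=1$ shows that $\Psi$ is monotone. Its iterates from $I$ increase to a limit $A_*$, which is a fixed point by continuity. Iterating (8) from $c=e^L$ gives uniqueness. It also gives $A_*\preceq e^{L\gamma^J}\hat A\preceq e^\zeta\hat A$.

Multiply $A_*-I=\sum_js_j^2u_ju_j^\top$ by $A_*^{-\gamma}$ and take traces. Since $s_j^2\ell_j=\tau c_j$,
$$
\operatorname{tr}f(A_*)=\tau\sum_jc_j(A_*),\qquad f(x)=x^{1/L}(1-1/x).\tag{9}
$$
The left side is at most $e\operatorname{tr}(I-A_*^{-1})\le e\,d_\sigma$. A record altered under either matrix has $c_j(A_*)>e^{-\zeta}/2$. So at most $2e^{1+\zeta}d_\sigma/\tau\le6d_\sigma/\tau$ records are altered, using $\zeta\le2e^{-4}$.

Finally, suppose all leverages are at most $\tau/6$. By (7), $\ell_j(I+S_G/\sigma^2)\le e\tau/6<\tau/2$ for all $j$. So this matrix is $A_*$, and $\ell_j(\hat A)\le e^{1+\zeta}\tau/6\le\tau/2$. ∎

The next lemma is the key step. The single identity (9) controls the change in both the covariance and the mean.

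**Lemma 5 (Stability on every dataset).** Let $A=A_*$, with scores and factors evaluated at $A$. Let bars denote the corresponding quantities after $g_1$ is replaced by zero. Put $w=\sum_jm_ju_j-\sum_{j\ne1}\bar m_ju_j$. Then:

(a) $\bar A\preceq A$ and $\ln(|A|/|\bar A|)\le L\tau$.

(b) $\|w\|_{A^{-1}}\le2\sqrt\tau$ and $\|w\|\le2C/\sigma$.

(c) If $L\tau\le1$, then $\operatorname{tr}(A-\bar A)\le6LC^2/\sigma^2$.

*Proof.* Since $\bar\Psi\preceq\Psi$ pointwise and $\Psi$ is monotone, induction on the iterates from $I$ gives $\bar A\preceq A$. Hence for $j\ne1$ we have $\ell_j\le\bar\ell_j$, and so $c_j\le\bar c_j$, $m_j\ge\bar m_j$ and $s_j\ge\bar s_j$. Subtracting the two instances of (9) gives
$$
\big[\operatorname{tr}f(A)-\operatorname{tr}f(\bar A)\big]+\tau\sum_{j\ne1}(\bar c_j-c_j)=\tau c_1 .\tag{10}
$$
For $x\ge1$ we have $xf'(x)=x^{1/L}/L+\gamma x^{-\gamma}\ge1/L$. The sorted eigenvalues of $A$ dominate those of $\bar A$. So the bracket in (10) is at least $L^{-1}\ln(|A|/|\bar A|)\ge0$.

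(a) The sum in (10) is nonnegative and $c_1\le1$, so the bracket is at most $\tau$.

(b) The bracket is nonnegative, so $\sum_{j\ne1}(\bar c_j-c_j)\le c_1$. Write
$$
w=m_1u_1+\sum_{j\ne1}(m_j-\bar m_j)u_j .
$$
The coefficients are nonnegative. Since $m_j$ is a $2$-Lipschitz function of $c_j$, they sum to at most $2(1-c_1)+2c_1=2$. An index with a positive coefficient has $m_j>0$, so $\|u_j\|^2_{A^{-1}}\le\ell_j<\tau$ by (7). Also $\|u_j\|\le C/\sigma$. Both claims follow from the triangle inequality.

(c) Let $W=\sum_{j\ne1}(s_j^2-\bar s_j^2)$. Each nonzero term has $\bar\ell_j>\tau$. Therefore
$$
\tau W\le\operatorname{tr}\big(\bar A^{-\gamma}(A-\bar A)\big)\le e\operatorname{tr}\big(\bar A^{-1}(A-\bar A)\big)\le e\Big(\frac{|A|}{|\bar A|}-1\Big)\le e(e^{L\tau}-1)\le5L\tau .
$$
The third inequality uses $\sum_kx_k\le\prod_k(1+x_k)-1$ for $x_k\ge0$. Finally, $\operatorname{tr}(A-\bar A)\le(1+W)C^2/\sigma^2\le6LC^2/\sigma^2$. ∎

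### 5.3 RDP guarantee with arbitrarily small noise

**Theorem 3.** Let $L\tau\le1$. Suppose each group uses the factors of its fixed point $A_*$, without rounding, and independent noise $\mathcal N(0,\sigma^2I)$ is added to the aggregate. Take any adjacent datasets. Let $\lambda\ge\sigma^2$ be a lower bound on the eigenvalues of both aggregate covariances, and put $\tau'=\min\{\tau,6C^2/\lambda\}$. For $1<\alpha<1/(L\tau')$, the Rényi divergence between the aggregates is at most
$$
\frac{\alpha}{1-\alpha L\tau'}\Big(8q\tau'+\frac{L^2\tau'^2}2\Big).\tag{11}
$$
In particular, for $1<\alpha<1/(L\tau)$, the bound (11) with $\tau$ in place of $\tau'$ is an RDP guarantee on all datasets.

*Proof.* The update of the affected group, plus the noise, has law $\mathcal N\big(\sigma\sqrt q\sum_jm_ju_j,\ \sigma^2A_*\big)$. Compare both datasets with the one in which the differing gradient is zero.

Suppose $\tau'=\tau$. By Lemma 5(a,b) and $e^{-L\tau}\ge1-L\tau$, Lemma 3 applies to this law with $\rho=L\tau$ and $\nu=4q\tau$. Adding the other groups' updates is post-processing.

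Suppose instead $\tau'=6C^2/\lambda$. We apply Lemma 3 to the whole aggregate. Zeroing the gradient lowers its covariance $\Sigma$ by $\Delta=\sigma^2(A-\bar A)\succeq0$. By Lemma 5(c),
$$
|\Sigma-\Delta|/|\Sigma|\ge1-\operatorname{tr}(\Sigma^{-1}\Delta)\ge1-L\tau'.
$$
By Lemma 5(b), the mean shift has squared $\Sigma^{-1}$-norm at most $4qC^2/\lambda\le4q\tau'$. ∎

Like (3), this bound improves with the minimum eigenvalue contributed by all users. Unlike (3), it stays bounded when the gradient covariance is singular. The worst-case bound depends on the noise level only through the logarithm $L$.

### 5.4 DP guarantee without noise addition

We can now afford to take $\sigma$ so small that the noise would almost never change the rounded update. It can then be left out.

**Lemma 6 (Rounding hides small perturbations).** Let $U\sim\mathcal N(\mu,v^2)$ with $|\mu|\le\sqrt n\,v$. Let $h>0$, $0<\eta<1$ and $\sigma=\eta^{3/2}h/(72\sqrt n)$. If $V$ is any random variable with $\mathbb EV^2\le2\sigma^2$, possibly dependent on $U$, then $\Pr\big[[U]_h\ne[U+V]_h\big]\le\eta$.

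*Proof.* Let $b=\eta h/(36\sqrt n)\le h/4$. Markov's inequality gives $\Pr[|V|>b]\le\eta/2$. It suffices to show that $U$ is within $b$ of the rounding boundaries $h(\mathbb Z+\frac12)$ with probability at most $\eta/2$. If $v=0$, then $U=0$ and this is clear.

Otherwise let $\phi$ be the density of $U$, and put $z=(x-\mu)/v$. Then
$$
|x|\phi(x)\le(\sqrt n+|z|)\,e^{-z^2/2}/\sqrt{2\pi}\le\sqrt n .
$$
So $\phi(x)\le4\sqrt n/h$ for $|x|\ge h/4$.

Fix $|a|\le b$ and sum $\phi$ over the grid $a+h(\mathbb Z+\frac12)$. The two grid points surrounding the mode contribute at most $8\sqrt n/h$. By unimodality, each other term is at most the average of $\phi$ over the adjacent cell towards the mode. These terms therefore total at most $1/h$. Integrating over $a\in[-b,b]$ bounds the probability by $18\sqrt n\,b/h=\eta/2$. ∎

**Theorem 4 (Main result).** Let $0<\epsilon\le1$, $0<\delta\le1/2$, $0<h\le C$ and $\Gamma=\ln(2/\delta)$. Run the algorithm of Section 5.1, which adds no noise, with
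$$
\sigma=\frac{h}{72\sqrt n}\Big(\frac\delta{8KT}\Big)^{3/2},\qquad\frac1\tau=\frac{6L(\Gamma+\sqrt{T\Gamma})}\epsilon+\frac{192\,qT\Gamma}{\epsilon^2}.
$$
Then the server's view of $T$ rounds is $(\epsilon,\delta)$-DP, for every loss and all datasets. In each round, a group whose gradients have rank $r$ alters at most $6r/\tau$ records. Here $L=O\big(\ln\frac{nKTC}{h\delta}\big)$.

*Proof.* The count is Lemma 4. For privacy, fix the group containing the differing record. Define an *ideal* protocol in which this group submits $[y_*+z]_h$. Here $y_*$ is (4) with the factors of $A_*$, and $z\sim\mathcal N(0,\sigma^2I)$ is fresh in each round. The other groups are unchanged.

*The ideal protocol is private.* Take $\alpha=1+2\Gamma/\epsilon\le3\Gamma/\epsilon$, so that $\alpha L\tau\le1/2$. Apply Theorem 3 to this group alone. Rounding and adding the other messages are post-processing. By composition, the $T$ rounds have Rényi divergence at most
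$$
T\alpha(16q\tau+L^2\tau^2)\le\frac\epsilon4+\frac\epsilon{12}\le\frac\epsilon2 .
$$
By Lemma 1(a), the ideal protocol is $(\epsilon,\delta/2)$-DP.

*The real and ideal protocols almost always agree.* Run both on the same dataset with the same sampling variables. Condition on a common history, so that the current gradients coincide. Let $U$ be a coordinate of the real update $y$, and let $V$ be the same coordinate of $y_*+z-y$.

Since $m_j\le s_j$ and $q\le1$, the Cauchy–Schwarz inequality gives $|\mathbb EU|\le\sqrt{n\operatorname{Var}U}$.

By Lemma 4, $\ell_j(\hat A)$ and $\ell_j(A_*)$ differ by a factor of at most $e^\zeta$. As functions of $\ln\ell_j$, the factor $m_j$ is $2$-Lipschitz and $s_j$ is $\frac12$-Lipschitz. Hence
$$
\mathbb EV^2\le\sigma^2+(2\zeta nC)^2+n\zeta^2C^2/4\le\sigma^2\big(1+5(\zeta nC/\sigma)^2\big)\le2\sigma^2 .
$$
The last step uses $\zeta nC/\sigma\le\zeta e^L=Le^{-L}\le2e^{-2}$.

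Apply Lemma 6 with $\eta=\delta/(8KT)$, and take a union bound over coordinates and rounds. The two transcripts differ with probability at most $\delta/8$.

Using this coupling on both adjacent datasets, the real protocol is DP with parameters $\epsilon$ and $\delta/2+(1+e^\epsilon)\delta/8\le\delta$. ∎

**Corollary 1 (Optimality).** Let $0<\epsilon\le1$, $0<\delta\le\epsilon^2/64$, $0<h\le C\delta/(nKT)$ and $1\le r\le\min\{n,K\}$. Consider the rules that make $T$ rounds $(\epsilon,\delta)$-DP for every loss. Among them, the smallest worst-case number of altered records on inputs of rank at most $r$ is given by (1), with absolute constants.

*Proof.* The assumption on $h$ gives $L=O(\ln(C/h))$, so Theorem 4 supplies the upper bound.

For the lower bound, $\epsilon\ge8\sqrt\delta$ and $\delta\le1/64$ give
$$
1\le\tfrac14\ln(1/\delta)\le t^2\le\delta^{-1/2}.
$$
Therefore $\omega\le h(T/\delta)^{3/4}/16$, and $C/\omega\ge16(C/h)^{1/4}$. It follows that $k^*>1$, and that $k^*$ is at least a constant times the square bracket in (1). Apply Theorem 1 with $k=\min\{\lfloor n/r\rfloor,\lceil k^*\rceil-1\}$. More than $\frac14\min\{n,rk^*\}$ records are altered. ∎

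### 5.5 Comparison of DP mechanisms

Table 1 compares the guarantees in the normalization (2).

| Result | Condition on the data | Added variance per direction (worst case) | Altered records per group | Guarantee |
|---|---|---|---|---|
| [4], Theorem 2 | $S\succeq(C^2/\rho)I$ | $0$ | $0$ | (3) |
| [4], water-filling | none | above $2\alpha C^2$ | $0$ | RDP |
| Theorem 2 | leverage at most $\rho$ | $0$ | $0$ | (6) |
| Theorem 3 | none | $\sigma^2$, arbitrarily small | at most $6d_\sigma/\tau$ | (11) |
| Theorem 4 | none | $0$ | at most $6r/\tau$ | $(\epsilon,\delta)$-DP |

*Table 1: Privacy guarantees for Gaussian gradient sampling.*

Theorem 4 is consistent with the necessary span condition of [4, Theorem 1], which concerns unrounded updates with data-independent weights. Under leverage clipping, a gradient outside the span of the others is shrunk until rounding hides it.

## 6 Discussion and Future Work

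**Pooling across users.** With one user per group, the cost (1) is paid by each user, and Theorem 1 shows that this is unavoidable. If all users form one group, it is paid once for all $ND$ records. A pooled group also alters nothing on datasets that satisfy the hypothesis of (3) with $\rho\le\tau/6$.

Pooling needs no exchange of records, since each evaluation of $\Psi$ and the update (4) are sums of per-user terms. These sums must be opened only to the group's members, and rounding must be applied to the group's total. We claim no privacy against members of a record's own group.

**Over-parameterized models.** Theorem 4 is useful when $n\gg r/\tau$. Theorem 1 shows that no rule avoids this requirement in the worst case. When $r$ is close to $n$, Theorem 3 allows added noise to be traded against the effective dimension $d_\sigma$.

**Limitations.** We keep the Gaussian sampling weights of [4], and do not treat ordinary mini-batch sampling. The lower bound concerns the deterministic rules of Assumption 1. Our constants are not optimized, and each round takes $O(L^2)$ matrix iterations. A cheaper algorithm would be needed for large models.

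## 7 Related work

Elkordy et al. [3] bounded the mutual information leaked by SA. Zhang et al. [4] introduced the question studied here, and proved (3) from the formula in Lemma 1(b).

The privacy of Gaussian combinations of records goes back to Blocki et al. [9]. Lev et al. [10] gave tight Rényi bounds for zero-mean sketches, which already show the quadratic dependence on leverage seen in (6). Wei et al. [11] characterized the $(\epsilon,\delta)$ curve of such sketches through leverage, and also studied simultaneous changes of mean and covariance. Theorem 2 adapts this line of analysis to the setting of [4]. To cover arbitrary datasets, these works add a ridge of order at least $C^2$ in the worst case. Theorem 3 makes the ridge arbitrarily small, and Theorem 4 dispenses with it.

The closest stability results are those of Brown, Hopkins and Smith and of Duchi, Haque and Kuditipudi [12]. They remove or down-weight records of high leverage, and then add noise shaped by the remaining covariance. We follow their strategy of proving stability of the reweighted mean and covariance. Their algorithms are private on all inputs, but they use a randomized test and may abort on data with many outliers. Leverage clipping is stable on every dataset and needs no test.

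Cohen et al. [13] showed that reweighting at most $K/\tau$ rows caps all leverage scores at $\tau$. The count in Lemma 4 is of the same kind. Our fixed-point equation resembles Maronna's M-estimator of scatter [14], and its contraction proof follows the one for Lewis weights [15]. To our knowledge, the use of the exponent $1-1/L$ with the identity (10) to obtain stability is new.

The observation that coarse rounding often makes small noise irrelevant appears in work on the randomness complexity of DP [16]. In our setting, the sampling weights themselves keep the update away from the rounding boundaries.

## 8 Conclusions

Gaussian gradient sampling can give differential privacy on every dataset, with no assumption on the gradient covariance and no added noise. It suffices to round the updates and to shrink the weights of a number of records proportional to the rank. Within the class of deterministic reweighting rules, both steps are necessary, and for fine rounding leverage clipping alters the optimal number of records up to a constant factor.

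## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS 2017.

[2] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS 2017.

[3] A. R. Elkordy, J. Zhang, Y. H. Ezzeldin, K. Psounis, S. Avestimehr. How much privacy does federated learning with secure aggregation guarantee? arXiv:2208.02304.

[4] J. Zhang, K. Psounis, S. Avestimehr. Differentially private federated learning without noise addition: When is it possible? arXiv:2405.04551.

[5] J. Wu et al. On the noisy gradient descent that generalizes as SGD. ICML 2020.

[6] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

[7] I. Mironov. Rényi differential privacy. CSF 2017.

[8] M. Gil, F. Alajaji, T. Linder. Rényi divergence measures for commonly used univariate continuous distributions. *Information Sciences*, 2013.

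[9] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. arXiv:1204.2136.

[10] O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari, A. C. Wilson. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. arXiv:2505.24603.

[11] Y. Wei, Y. Lu, M. Magdon-Ismail, V. Zikas. The normal distributions indistinguishability spectrum and its application to privacy-preserving machine learning. arXiv:2309.01243.

[12] G. Brown, S. B. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. arXiv:2301.12250. Concurrently: J. Duchi, S. Haque, R. Kuditipudi. A fast algorithm for adaptive private mean estimation. arXiv:2301.07078.

[13] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. arXiv:1408.5099.

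[14] R. A. Maronna. Robust M-estimators of multivariate location and scatter. *Annals of Statistics*, 1976.

[15] M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC 2015.

[16] C. L. Canonne, F. E. Su, S. P. Vadhan. The randomness complexity of differential privacy. ITCS 2025. See also S. Ghentiyala. Efficient derandomization of differentially private counting queries. 2026.
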